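# Density Peaks Clustering with a Learned Density: Polynomial-Time Guarantees in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—The general guarantees for density-based clustering ask for a uniformly accurate density estimate and a sample that is exponentially large in the dimension $p$. Neural density estimators are a natural way around this barrier, but they are accurate only on average. We first show that a better estimate is not enough: even given the true density, density peaks clustering can misplace a fifth of the points from two convex clusters, at sample sizes up to $2^{p-14}$. We then introduce Tree-Descent Peak-Finding (TPF), which only evaluates an estimate with inverse-polynomial $L^1$ error. At any density level, TPF distinguishes points in one well-connected region from points on opposite sides of a valley. The regions may have any shape. The cost is $M\cdot\mathrm{poly}(p)$ evaluations, where $M$ is the number of log-concave pieces needed to approximate the density above that level. The pieces may overlap and are never estimated. When the valleys carry little mass, a small excess contrastive loss suffices, and TPF also finds the number of clusters. For log-linear families, training and clustering then both take polynomial time. Finally, every algorithm needs $\Omega(\sqrt M)$ evaluations, even with the exact density.

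**Index Terms**—Density-Based Clustering, Density Peaks, Energy-Based Models, Curse of Dimensionality, Sequential Monte Carlo

## 1 Introduction

In density-based clustering, a cluster is a region of high density cut off from other such regions by a valley [1]. Level set methods look for these regions as connected components of a neighborhood graph [2]. Mode-seeking methods, including density peaks clustering (DPC) [3], link each observation to a nearby one of higher density. The Component-wise Peak-Finding (CPF) algorithm of Tobin and Zhang [4] combines the two approaches, to cope with flat regions and spurious maxima of the estimate.

The theory of these methods requires the sample to fill the clusters at a resolution finer than the valleys. In $\mathbb R^p$ this takes exponentially many points, yet the methods are applied in hundreds of dimensions. Tobin and Zhang suggest replacing the $k$-NN estimator by a neural one, such as an energy-based model or a normalizing flow. They identify the lack of consistency guarantees as the obstacle to an analysis [4, Section 2].

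We ask whether a good density model makes the clusters computable in high dimension. There are two difficulties. First, training controls only an average error. The estimate may be arbitrary at modes, at saddle points and on the segments between observations, since all of these can have negligible mass. Second, two points of one cluster are typically far apart, and independent random walks started from them need not meet in subexponential time.

In this work, we answer the question positively. The main step is a comparison of two points. A random walk is confined to smaller and smaller boxes until it selects one cell of a fine grid. There are exponentially many cells, but we prove that a small particle system estimates the probability of a typical cell to small relative error. This lets us compare the laws of two walks that never meet. The contributions are as follows.

1. The comparison joins every well-connected part of the density and respects every valley of small mass (Theorem 1). It extends to all density levels and to shallow valleys (Theorem 2).
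2. Peak-finding with this comparison recovers the number of clusters and almost all labels (Theorem 3), with polynomially many training samples for energy-based models (Corollary 1).
3. The cost is polynomial in $p$ and linear in the number $M$ of log-concave pieces. The required accuracy of the estimate does not depend on $M$. Polynomial dependence of the cost on $M$ is unavoidable (Theorem 4).

Section 2 reviews earlier work. Section 3 gives the setting and shows that DPC fails in it. Section 4 describes TPF, and Section 5 analyzes it. Section 6 treats training, and Section 7 concludes. All proofs are in the appendices.

## 2 Related Work

Guarantees for DPC, quick shift and other hill-climbing methods appear in [4]–[7]. The recent work of Zhang and Chen [8] proves consistency of a gradient-guided DPC under several criteria. These results concern fixed dimension and uniformly accurate estimates. For cluster trees, exponential sample size is necessary over general nonparametric classes [2]. It can be reduced for data on or very near a low-dimensional manifold [9], or for strongly separated cluster cores [10]. Mode seeking with a contrastively trained neural potential is proposed in [11]. We know of no earlier guarantee for clusters of arbitrary shape that uses only an average error bound and has cost polynomial in $p$.

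A second line of work clusters log-concave or Poincaré mixtures efficiently when the means are separated [12], [13]. Our clusters may be nested or have equal means. From samples alone, even distinguishing one Gaussian from a mixture of many nearly disjoint Gaussians is hard for statistical query algorithms, and hard under lattice assumptions [14], [15]. This is a reason to seek a reduction to density estimation.

Comparing random walks is an established way to cluster graphs [16]. Maggioni and Murphy [17] combine DPC with a diffusion distance on the sample graph. Describing clusters by internal connectivity and small overlap follows [18]. The closest analytic results concern sampling. Koehler, Lee and Vuong [19] use the higher-order spectral gap of a mixture to analyze learned chains started from data. Lee and Santana-Gijzen [20] analyze sequential Monte Carlo for mixtures, assuming bounded density ratios and lower bounds on the component weights.

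We borrow the spectral gap argument and the perturbation from stationarity from [19]. Our walk approximates the proximal sampler [21]. Particle splitting and its martingale decomposition are standard [22]. The entropy argument in Lemma 3 follows [23], the training loss is a form of conditional noise-contrastive estimation [24], and Theorem 4 adapts the birthday argument of Goldreich and Ron [25].

## 3 Density Peaks Clustering with a Learned Density

### 3.1 The Setting

The data are independent draws from a density $f$ on $\mathcal X=[0,1]^p$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Distances between sets use the maximum norm. We put $g(C)=\int_Cg$, and TV denotes half the $L^1$ distance.

The estimate $\hat f:\mathbb R^p\to[0,\infty)$ vanishes outside $\mathcal X$ and is accessed only by evaluation. It is fixed in advance, for example by training on a separate sample.

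A bridge of width $1/4$ can have cross-section $4^{-(p-1)}$. Average error therefore cannot determine topological connectedness, and a quantitative notion is needed.

**Definition 1.** *A density $g$ is $\Lambda$-connected if it satisfies the Poincaré inequality $\operatorname{Var}_g u\le\Lambda\int|\nabla u|^2g$ for every smooth $u:\mathbb R^p\to\mathbb R$.*

A log-concave density whose support has Euclidean diameter $D$ is $D^2/\pi^2$-connected [26]. In particular, every log-concave density on $\mathcal X$ is $p$-connected.

**Assumption 1 (Thickness).** *The function $F(v)=\sup\{f(x):\|x-v\|<r\}$ satisfies $\int_{\mathbb R^p}F\le1/r$.*

This property is preserved by decreasing $r$ and by forming mixtures. As an example, let $\log f$ be $L$-Lipschitz in the maximum norm on a convex support containing a cube of half-width $r_0$. Shrinking toward the center of that cube by the factor $1+r/r_0$ gives $\int F\le e^{2Lr/r_0}(1+r/r_0)^p$. Hence $r=r_0/(3(p+L))$ suffices.

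**Assumption 2 (Shape).** *There is a mixture $f^\circ$ of at most $M$ log-concave densities on $\mathcal X$ with $\|f-f^\circ\|_1\le\epsilon$.*

Every density satisfies Assumption 2 for some $M$. Nothing is assumed about the weights or overlaps of the pieces. For fixed $d$, the following have $M$ polynomial in $p$ and $1/\epsilon$.

- Take any distribution on a $d$-dimensional set with polynomial covering numbers, and add noise uniform on a $p$-dimensional cube of fixed width. Use one translate of the cube for each point of a net.
- Take $f(x)\propto\exp(-V(x)-W(\Pi x))$, where $V$ is convex, $\Pi$ projects onto an unknown $d$-dimensional subspace, and $W$ has polynomial Lipschitz constant. Replace $W$ by a constant on each small cube of the subspace.

### 3.2 Limitations of DPC

DPC links each observation $x$ to $b(x)$, its nearest neighbor of higher density in Euclidean distance. It then removes the links leaving a chosen set of centers. A perfect density estimate does not repair this rule.

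**Proposition 1.** *Let $a=1/200$ and*
$$f(x)\propto e^{x_2}\,\mathbf 1\{x_1\in[0,a]\cup[2a,3a]\},\qquad x\in\mathcal X .$$
*Run DPC with the true density on $n$ observations, where $200\le n\le2^{p-14}$. Choose at most $n/100$ centers by any rule. In expectation, at least $n/5$ observations belong to the minority slab of their output cluster.*

This density has two log-concave clusters, a valley of constant width, and $r$ of order $1/p$. Theorem 3 below clusters it in polynomial time.

## 4 The Proposed TPF Algorithm

The inputs are a valley width $\delta\le1$, a connectivity bound $\Lambda\ge p$, a minimum weight $w\le1$, an accuracy $\eta\le1/2$, and the parameters $r$ and $M$. We decrease $r$ so that $r\le\delta/(4p)$. Let $h$ be the power of two in $(\delta/2,\delta]$, let $A=p\Lambda/(rw\eta)$, and set

$$
\begin{gathered}
T=p\log_2\frac2h,\qquad \tau=\frac{r}{6\sqrt{\log A}},\qquad \gamma=\frac{\tau^2}{2\Lambda},\qquad \ell=\Big\lceil\frac{2p\log(1/\tau)}{w\gamma\eta^2}\Big\rceil,\\
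S=T\ell,\qquad R=\Big\lceil\frac{(TS)^2}{r\eta^2}\Big\rceil,\qquad N=\Big\lceil\frac{MT^2}{\eta^2}\Big\rceil .
\end{gathered}\tag{1}
$$

Only $N$ depends on $M$.

### 4.1 Descending a Random Tree

**Definition 2.** *Let $U$ be uniform on $(0,1)^p$. The level-$0$ box is $U+[-1,1)^p$. Boxes are repeatedly halved, cycling through the coordinates. The level-$T$ boxes, which are half-open cubes of side $h$, are the leaves. The level-$t$ box containing a leaf $z$ is denoted by $z_t$.*

**Definition 3.** *A step from $x$ inside a box $B$ draws independent standard Gaussian vectors $\xi,\xi_1,\dots,\xi_R$ and forms*
$$v=x+\tau\xi,\qquad y_0=x,\qquad y_i=v+\tau\xi_i\quad(1\le i\le R).$$
*It moves to the candidate $y_i$ with probability proportional to $\hat f(y_i)\mathbf 1_B(y_i)$. If all these weights vanish, it stays at $x$.*

**Definition 4.** *The descent from $X_0=x$ has $T$ stages. Stage $t$ takes $\ell$ steps from $X_{t-1}$, inside the level-$(t-1)$ box containing $X_{t-1}$, and ends at $X_t$. Its transition kernel is $Q_t$. Given $U$, the law of the leaf containing $X_T$ is denoted by $q_x$.*

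### 4.2 Comparing Two Descents

We would like to use $\mathrm{TV}(q_x,q_y)$ as the distance between $x$ and $y$. It equals $\mathbb E(1-q_x(Z)/q_y(Z))_+$ for $Z\sim q_y$. Algorithm 1 draws $Z$ (Line 1) and estimates both probabilities by particle splitting (Lines 2–8). Sets of particles are counted with multiplicity.

**Algorithm 1** Comparison

**Input:** Points $x,y$. **Output:** $\hat D(x,y)\in[0,1]$.

1. Draw $U$, and run one descent from $y$ to obtain a leaf $z$.
2. **for** $x'\in\{x,y\}$, with fresh randomness, **do**
3. &emsp;Set $\mathcal S_0=\{x'\}$.
4. &emsp;**for** $t=1,\dots,T$ **do**
5. &emsp;&emsp;Draw $N$ independent particles, each by applying $Q_t$ to a uniformly chosen member of $\mathcal S_{t-1}$. Let $\mathcal S_t$ consist of those in $z_t$.
6. &emsp;**end for**
7. &emsp;Set $\hat q_{x'}(z)=\prod_{t=1}^T(|\mathcal S_t|/N)$, which is $0$ if the particles die out.
8. **end for**
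9. **return** $(1-\hat q_x(z)/\hat q_y(z))_+$, or $1$ if $\hat q_y(z)=0$.

### 4.3 The TPF Algorithm

TPF builds a decision graph on a small set of seeds, with $\hat D$ in place of Euclidean distance (Lines 1–3). Its threshold is always $1/2$ (Line 4).

**Algorithm 2** Tree-Descent Peak-Finding

**Input:** Observations $x_1,\dots,x_n$, of which the first $s$ are the seeds. **Output:** A set of clusters.

1. For $i\le s$ and $j>i$, compute $\hat D(x_i,x_j)$ and use it as the distance between the two points.
2. Rank the seeds by $\hat f$, breaking ties by index.
3. For each seed $x$, let $\omega(x)$ be its smallest distance to a higher-ranked seed. Set $\omega=1$ for the highest seed.
4. Declare the seeds with $\omega\ge1/2$ to be peaks.
5. Assign every other observation to its nearest peak, and **return** the resulting clusters.

## 5 Analysis of TPF

### 5.1 Theoretical Analysis

The walk uses only ratios of $\hat f$ at nearby points, and we measure the error accordingly.

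**Definition 5.** *Draw $x\sim f$ and form the candidates of Definition 3. For $g\ge0$, put $\sigma_g(i)=g(y_i)/\sum_{j=0}^Rg(y_j)$, with $0/0=0$. The local error and the contrastive loss of $\hat f$ are*
$$\alpha(\hat f)=\mathbb E\|\sigma_{\hat f}-\sigma_f\|_1,\qquad \mathcal L(\hat f)=-\mathbb E\log\sigma_{\hat f}(0).$$

Thus $\mathcal L$ is the cross-entropy of picking out the real observation among the candidates. It involves no normalizing constant.

**Lemma 1.** *We have $\alpha(\hat f)\le2\inf_{c>0}\|c\hat f-f\|_1$ and $\alpha(\hat f)^2\le2(\mathcal L(\hat f)-\mathcal L(f))$.*

The main theorem assumes no cluster structure. Expectations include the randomness of Algorithm 1.

**Theorem 1 (Connectedness and Separation).** *Under Assumptions 1 and 2, put*
$$\Theta=130\eta+36\,TS\,\big(\epsilon+\alpha(\hat f)\big).$$

*(i) If $g$ is a $\Lambda$-connected density with $wg\le f$, and $X,Y$ are independent draws from $g$, then $\mathbb E\hat D(X,Y)\le\Theta/w$.*

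*(ii) Let $C_1,\dots,C_m$ be sets at mutual distance at least $\delta$, with $f(\bigcup_jC_j)\ge1-\beta$. If $X,Y$ are independent draws from $f$, then*
$$\mathbb E\big[(1-\hat D(X,Y))\,\mathbf 1\{X\in C_i,\ Y\in C_j\text{ for some }i\ne j\}\big]\le\Theta+2S\beta .$$

No regularity of $\hat f$ is required. It may be discontinuous and have any number of spurious maxima.

Part (ii) concerns valleys of small mass. Truncation extends it to valleys that are only a factor $\rho$ below the regions they separate, as in the cluster tree theory of [2]. Here $\rho$ plays the role of the fluctuation parameter of CPF.

**Theorem 2 (Level Sets).** *Let $f$ satisfy Assumption 1. Fix $\lambda>0$ and $\rho,\mu,\zeta\in(0,1)$. Run Algorithm 1 with $(\hat f-\rho\lambda)_+$ in place of $\hat f$. In (1), take $w=(1-\rho)\mu$ and $\eta=\zeta w^2/200$, and replace $r$ by $rw$.*

*Let $\epsilon\le w\eta/(4TS)$. Suppose that $\|\hat f-f\|_1\le\epsilon$, and that $(f-\rho\lambda)_+$ is within $\epsilon$ in $L^1$ of a sum of $M$ log-concave functions on $\mathcal X$. Let $C,C'\subseteq\{f\ge\lambda\}$ have mass at least $\mu$ each, and draw $X\sim f(\cdot\mid C)$ and $Y\sim f(\cdot\mid C')$ independently.*

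*(i) If $C=C'$ and $f(\cdot\mid C)$ is $\Lambda$-connected, then $\mathbb E\hat D(X,Y)\le\zeta$.*

*(ii) If $\{f>\rho\lambda\}$ is covered by two sets at distance at least $\delta$, one containing $C$ and the other $C'$, then $\mathbb E\hat D(X,Y)\ge1-\zeta$.*

The shape condition holds at all levels at once if $f$ is within $\epsilon$ of a function that is log-concave on each cell of a partition into $M$ convex sets. The second example of Section 3.1 is of this kind. Indeed, truncation is an $L^1$ contraction, and it preserves log-concavity because $t\mapsto\log(e^t-\rho\lambda)$ is increasing and concave.

We now turn to complete partitions.

**Definition 6.** *The density $f$ is $(\delta,\Lambda,w,\beta)$-clustered, with clusters $C_1,\dots,C_m$, if these sets are at mutual distance at least $\delta$ and there are $\Lambda$-connected densities $f_j$ and weights $w_j\ge w$ such that*
$$\sum_jw_jf_j\le f,\qquad\sum_jw_jf_j(C_j)\ge1-\beta .$$

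One may take $f_j=f(\cdot\mid C_j)$, or the components of a mixture. Background noise of small mass is allowed.

**Theorem 3 (Cluster Recovery).** *Let $f$ be $(\delta,\Lambda,w,\beta)$-clustered and satisfy Assumptions 1 and 2. For $\zeta\in(0,1)$, set*
$$s=\Big\lceil\frac2w\log\frac2{w\zeta}\Big\rceil,\qquad\eta=\frac{w\zeta^2}{10^4s^2}.$$
*Suppose that $n\ge s$ and $\beta+\epsilon+\alpha(\hat f)\le\eta/(TS)$. With probability at least $1-\zeta$, TPF returns exactly $m$ peaks, one in each cluster, and all but $\zeta n$ observations lie in the same cluster as their assigned peak.*

The number $m$ is not an input. The required accuracy depends on neither $n$ nor $M$.

### 5.2 Complexity Analysis

One comparison uses at most $(2N+1)S(R+1)$ evaluations of $\hat f$. Each is accompanied by $O(p)$ arithmetic operations and random draws. Up to logarithmic factors, the number of evaluations is
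$$M\cdot p^{10}\Lambda^3r^{-7}w^{-3}\eta^{-10},$$
and the tolerated error $\eta/(TS)$ is of order $r^2w\eta^3/(p^3\Lambda)$. TPF makes at most $ns$ comparisons. In Theorem 3, its total cost is therefore $nM\cdot\mathrm{poly}(p,\Lambda,1/r,1/w,1/\zeta)$.

The shape parameter cannot be removed.

**Theorem 4 (Lower Bound).** *There is an absolute constant $c>0$ such that the following holds whenever $1/c\le M\le e^{cp}$. Consider any randomized algorithm that receives independent $X,Y\sim f$ and uses at most $c\sqrt M$ exact evaluations of $f$ and further samples. There is a mixture $f$ of at most $M$ log-concave densities on which it decides incorrectly, with probability at least $0.4$, whether $X$ and $Y$ share a cluster. This $f$ is $(1/4,\,p^2/c,\,1/2,\,0)$-clustered and satisfies Assumption 1 with $r=1/(24p)$.*

For thick, separated and well-connected clusters, the worst-case number of evaluations thus lies between $c\sqrt M$ and $M\cdot\mathrm{poly}(p)$. It is polynomial in $p$ exactly when $M$ is.

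### 5.3 Limitations

The exponents above are large. They establish polynomial complexity and are not a practical prescription, and we report no experiments. The estimate must have inverse-polynomial error and be independent of the points being clustered. Theorem 2 needs $L^1$ accuracy, since a local loss does not determine the relative heights of separated clusters. The algorithm also needs valid, though possibly loose, bounds on the geometric parameters.

## 6 Clustering with Energy-Based Models

Let $\hat f_\theta=e^{-E_\theta}\mathbf 1_{\mathcal X}$, where $\theta$ ranges over the unit ball of $\mathbb R^k$ and $|E_\theta(x)-E_{\theta'}(x)|\le L|\theta-\theta'|$. After rescaling, this covers neural networks with bounded weights and Lipschitz activations. From each of $n_0$ training observations, form one set of candidates as in Definition 5.

**Corollary 1 (End-to-End Guarantee).** *In the setting of Theorem 3, suppose that $f\propto\hat f_{\theta^*}$ for some $\theta^*$, and that $\beta+\epsilon\le\eta/(2TS)$. Let*
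$$n_0\ge C_0L^2k\,(TS/\eta)^4\zeta^{-2},$$
*where $C_0$ is an absolute constant. If $\hat f$ minimizes the empirical contrastive loss, the conclusion of Theorem 3 holds with probability at least $1-2\zeta$.*

*If $E_\theta$ is linear in $\theta$, the same holds for averaged projected stochastic gradient descent. With efficiently computable features, training and clustering then take time polynomial in $n,M,p,k,L,\Lambda,1/r,1/w$ and $1/\zeta$.*

We make no claim about the time needed to train a nonlinear network. Theorem 3 applies to any model that attains a small excess loss, however it was found.

## 7 Conclusion and Future Work

A density model that is accurate on average suffices to recover density-based clusters of arbitrary shape. The cost is polynomial in the dimension and in the number of log-concave pieces, and the dependence on the latter is necessary. It remains open whether $\sqrt M\cdot\mathrm{poly}(p)$ evaluations suffice, and whether an error independent of $p$ can be tolerated.

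## Appendix A: Proofs of Lemma 1 and Theorem 1

Let $\phi$ be the density of $\tau\xi$, and put $\kappa=\mathbb P(\|\tau\xi\|\ge r)\le2pA^{-18}$. From (1), $A\ge8$, $T\le A$, $A^{-2}\le\tau\le1/2$ and $\ell\le A^7$. Hence
$$TS\kappa\le\eta.\tag{2}$$
For nonnegative functions or vectors $a,b$ with $a\neq0$, the triangle inequality gives
$$\Big\|\frac a{\|a\|_1}-\frac b{\|b\|_1}\Big\|_1\le\frac{2\|a-b\|_1}{\|a\|_1}.\tag{3}$$
If $b=0$, this holds with any sub-probability measure in place of $b/\|b\|_1$.

### A.1 The Local Error

*Proof of Lemma 1.* Shuffle the candidates uniformly, and let $I$ be the new position of $x$. The joint density of $(I,v,y_0,\dots,y_R)$ is
$$\frac{f(y_I)}{R+1}\prod_{j=0}^R\phi(y_j-v).\tag{4}$$
Given $v$ and the candidates, $I$ therefore has law $\sigma_f$. By (3),
$$\|\sigma_{\hat f}-\sigma_f\|_1\le\frac{2\sum_i|f-c\hat f|(y_i)}{\sum_if(y_i)}.$$
Integrating against (4) proves the first bound. Also $\mathcal L(\hat f)-\mathcal L(f)=\mathbb E\,\mathrm{KL}(\sigma_f\|\sigma_{\hat f})$, so the second follows from the inequalities of Pinsker and Jensen. ∎

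### A.2 The Exact Descent

For an integrable $g\ge0$ on $\mathcal X$, define a kernel $K_g$ as follows. From $x$, draw $V=x+\tau\xi$, and then draw a point with density proportional to $g(\cdot)\phi(V-\cdot)$. If $\int g=0$, stay at $x$.

The *exact $g$-descent* uses $K_{g\mathbf 1_B}$ for each step inside $B$. If $g$ is a density and the starting point has law $g$, then so does every later point.

Let $g$ be a density and $X\sim g$. On $L^2(g)$ we have $K_g=P^*P$, where $Pu(v)=\mathbb E[u(X)\mid V=v]$. The Dirichlet form is
$$\mathcal E_g(u)=\langle u,u-K_gu\rangle=\inf_\psi\iint(u(x)-\psi(v))^2g(x)\phi(v-x)\,dx\,dv .$$
Consequently, for densities $g_a$ and constants $c_a\ge0$,
$$g\ge\sum_ac_ag_a\quad\Longrightarrow\quad\mathcal E_g\ge\sum_ac_a\mathcal E_{g_a}.\tag{5}$$

Part (a) of the next lemma is known [21], and we include a short proof.

**Lemma 2.** *Let $g$ be a density on $\mathcal X$.*

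*(a) If $g$ is $\Lambda$-connected, then $\mathcal E_g(u)\ge\gamma\operatorname{Var}_gu$ for all $u\in L^2(g)$.*

*(b) The trace of $K_g$ is at most $\tau^{-p}$.*

*(c) If $g$ is a mixture of at most $M$ log-concave densities, then $\|K_g^\ell\|_{\rm HS}^2\le M+1$.*

*Proof.* (a) Let $\psi$ be bounded with $\mathbb E\psi(V)=0$. The function $u(x)=P^*\psi(x)=\mathbb E\psi(x+\tau\xi)$ is smooth and centered under $g$. Its gradient is $\tau^{-1}\mathbb E[\xi\,(\psi(x+\tau\xi)-u(x))]$. Bessel's inequality gives
$$\tau^2|\nabla u(x)|^2\le\mathbb E\psi(x+\tau\xi)^2-u(x)^2 .$$
Integrating and using Definition 1, we get $\tau^2\|u\|_2^2\le\Lambda(\|\psi\|_2^2-\|u\|_2^2)$. On centered functions, $P^*$ thus has squared norm at most $\Lambda/(\Lambda+\tau^2)\le1-\gamma$. The same holds for its adjoint $P$, which is the claim.

(b) We have
$$\operatorname{tr}K_g=\|P\|_{\rm HS}^2=\iint\frac{g(x)\phi(v-x)^2}{(g*\phi)(v)}\,dx\,dv\le\int\sup_{x\in\mathcal X}\phi(v-x)\,dv=\Big(1+\frac1{\sqrt{2\pi}\,\tau}\Big)^p\le\tau^{-p}.$$

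(c) Each component is $\Lambda$-connected, since $\Lambda\ge p$. The functions centered under every component form a subspace of codimension at most $M$. On it, (5) and (a) give $\mathcal E_g(u)\ge\gamma\|u\|_2^2$. All but $M$ eigenvalues of $K_g$ therefore lie in $[0,1-\gamma]$. By (b), $\|K_g^\ell\|_{\rm HS}^2\le M+e^{-\gamma\ell}\tau^{-p}\le M+1$. ∎

Let $q_x^*$ be the leaf law of the exact $f$-descent from $x$, and put $D^*(x,y)=\mathrm{TV}(q_x^*,q_y^*)$.

**Lemma 3.** *For every $U$, the two statements of Theorem 1 hold for $D^*$, with respective bounds $\eta$ and $2S(\beta+2\kappa)$.*

*Proof.* (i) Write $K=K_f$, and let $k_j(x,\cdot)$ be the density of $K^j(x,\cdot)$ with respect to $f$. Put $u(x)=\sqrt{k_\ell(x,\cdot)}\in L^2(f)$. The first stage of the exact descent is $K^\ell$, so
$$D^*(x,y)\le\mathrm{TV}\big(K^\ell(x,\cdot),K^\ell(y,\cdot)\big)\le\|u(x)-u(y)\|_2 .$$

Let $(Z_j)$ be the stationary chain with kernel $K$, and let $I_j=\mathbb E\log k_j(Z_0,Z_j)\ge0$ be the mutual information of $Z_0$ and $Z_j$. By Jensen's inequality and Lemma 2(b),
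$$I_1\le\log\|K\|_{\rm HS}^2\le p\log(1/\tau).$$
By stationarity and the Markov property,
$$I_j-I_{j+1}=\mathbb E\,\mathrm{KL}\big(K^j(Z_1,\cdot)\,\big\|\,K^{j+1}(Z_0,\cdot)\big).$$
Data processing shows that this is nonincreasing in $j$. At $j=\ell$ it is therefore at most $I_1/\ell$. Since $\int(\sqrt a-\sqrt b)^2\le\mathrm{KL}(a\|b)$ for densities $a,b$,
$$\mathbb E\big\|u(Z_1)-\sqrt{k_{\ell+1}(Z_0,\cdot)}\big\|_2^2\le p\log(1/\tau)/\ell .$$

The points $Z_0$ and $Z_1$ are conditionally independent given the intermediate point $V$. So no function of $Z_0$ predicts $u(Z_1)$ better than $\mathbb E[u(Z_1)\mid V]$, and $\mathcal E_f(u)\le p\log(1/\tau)/\ell$. Here the Dirichlet form and variance of $u$ are summed over its coordinates in an orthonormal basis. By Lemma 2(a) and (5),
$$\iint\|u(x)-u(y)\|_2^2\,g(x)g(y)\,dx\,dy=2\operatorname{Var}_gu\le\frac{2\mathcal E_f(u)}{w\gamma}\le\eta^2 .$$
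Cauchy–Schwarz completes this part.

(ii) Start the exact descent from $f$. In each step, the old and the new point both differ from $V$ by a vector distributed as $\tau\xi$. The step thus has length less than $2r<\delta$, except with probability $2\kappa$. It ends outside $\bigcup_jC_j$ with probability at most $\beta$.

For $x\in C_j$, let $\mathrm{esc}(x)$ be the probability that the exact descent from $x$ ends outside $C_j$. Put $\mathrm{esc}=0$ elsewhere. Then $\int\mathrm{esc}\cdot f\le S(\beta+2\kappa)$. No leaf meets two of the sets, because $h\le\delta$. Hence $1-D^*(x,y)\le\mathrm{esc}(x)+\mathrm{esc}(y)$ when $x$ and $y$ lie in different sets. ∎

### A.3 Perturbing the Descent

Given $U$, consider three laws on trajectories: the descent of Definition 4 started from $f$, the exact $f$-descent started from $f$, and the exact $f^\circ$-descent started from $f^\circ$. Let $\Delta_1$ be the TV distance between the first two, and $\Delta_2$ that between the last two.

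**Lemma 4.** *We have $T\,\mathbb E\Delta_1\le TS\,\alpha(\hat f)+5\eta$ and $\Delta_2\le2S\epsilon$.*

*Proof.* Couple each of the other two chains with the exact $f$-descent until they first differ. The exact $f$-descent is stationary, so it suffices to bound the one-step TV distances averaged over $x\sim f$.

Fix a level, and let $B$ be the box containing $x$. The pair $(B,v)$ has density $a=a(B,v)=((f\mathbf 1_B)*\phi)(v)$.

*Replacing $f$ by $f^\circ$.* By (3), the TV distance given $(B,v)$ is at most $a^{-1}\int_B|f-f^\circ|\,\phi(v-\cdot)$. Its average is at most $\epsilon$. The initial laws contribute at most $\epsilon/2$, which proves the bound on $\Delta_2$.

*Replacing $\hat f$ by $f$ in Definition 3.* Condition on the shuffled candidates. By (4), the current box is $B$ with probability $\|\sigma_f\mathbf 1_B\|_1$. By (3), the two selection laws then have TV distance at most
$$\|(\sigma_f-\sigma_{\hat f})\mathbf 1_B\|_1\big/\|\sigma_f\mathbf 1_B\|_1 .$$
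The average is at most $\alpha(\hat f)$.

*Replacing the candidates by an exact draw.* Condition on $x$ and $v$. Put $c_i=(f\mathbf 1_B)(y_i)/(Ra)$ and $\Omega=\sum_{i\ge1}c_i$, so that $\mathbb E\Omega=1$. The exact step has law $\mathbb E\sum_{i\ge1}c_i\delta_{y_i}$. The step of Definition 3, run with $f$, has law $\mathbb E\sum_{i\ge0}c_i\delta_{y_i}/(c_0+\Omega)$. Comparing both random measures with $\sum_{i\ge0}c_i\delta_{y_i}$ bounds the TV distance by
$$\min(1,c_0)+\tfrac12\mathbb E|\Omega-1| .$$

Let $F_B(v)=F(v)$ if $B$ meets $\{y:\|y-v\|<r\}$, and $F_B(v)=0$ otherwise. Put $\Gamma=\sum_B\int F_B$. Averaged over $U$, the number of leaves meeting this cube is at most $(1+2r/h)^p\le e$. Thus $\mathbb E\Gamma\le e/r$.

Call $y_i$ near if $\|y_i-v\|<r$. In that case $c_i\le F_B(v)/(Ra)$. The average of $\min(1,c_0)$ is therefore at most $\kappa+\Gamma/R$. The near terms of $\Omega$ have a sum with variance at most $F_B(v)/(Ra)$. The conditional mean of the sum of the other terms averages to $\kappa$. Hence the average of $|\Omega-1|$ is at most
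$$\sum_B\int\sqrt{aF_B/R}+2\kappa\le\sqrt{\Gamma/R}+2\kappa .$$
This replacement costs at most $2\kappa+\Gamma/R+\frac12\sqrt{\Gamma/R}$. By (1), the expectation over $U$ is at most $2\kappa+3\eta/(TS)$. Sum over the $S$ steps and use (2). ∎

### A.4 Particle Splitting

For every leaf $z$, define $\hat q_x(z)$ by Lines 3–7 of Algorithm 1. In the next bound, the model error is that of a single trajectory and is not multiplied by $N$. This is why the required accuracy does not depend on $M$.

**Lemma 5.** *For every $U$, with $\Delta=\Delta_1+\Delta_2$,*
$$\int f(x)\sum_z\mathbb E|\hat q_x(z)-q_x(z)|\,dx\le T\Big(\sqrt{2(M+1)/N}+6\Delta\Big).$$

*Proof.* Draw $x\sim f$, and let $\pi_t$ be the law of $X_t$ in the descent from $x$. Let $H_t(y,z)$ be the probability of ending in $z$ given $X_t=y$. Then $H_T(\cdot,z)=\mathbf 1_z$, $H_{t-1}=Q_tH_t$, and $H_t(\cdot,z)$ vanishes outside $z_t$. Define $H_t^\circ$ in the same way for the exact $f^\circ$-descent.

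*A martingale.* Fix $z$. Let $x_t^1,\dots,x_t^N$ be the particles drawn at stage $t$, and let $\Phi_t$ be their common law given the past. Put $W_t=\prod_{j=1}^t(|\mathcal S_j|/N)$, with $W_0=1$. All weighted quantities are zero after extinction. For bounded $u$,
$$W_t\Phi_{t+1}(u)=W_{t-1}\frac1N\sum_i(\mathbf 1_{z_t}Q_{t+1}u)(x_t^i).\tag{6}$$
Stage $t+1$ preserves the level-$t$ boxes. Induction on (6) therefore gives
$$\mathbb E[W_{t-1}\Phi_t(u)]=\pi_t(u\mathbf 1_{z_{t-1}}).\tag{7}$$
Put $Y_0=q_x(z)$ and $Y_t=W_{t-1}N^{-1}\sum_iH_t(x_t^i,z)$. Then $Y_T=\hat q_x(z)$. By (6), $Y_{t-1}=W_{t-1}\Phi_t(H_t(\cdot,z))$, which is the conditional mean of $Y_t$.

For any bounded $G_z$, split $H_t(\cdot,z)$ into $G_z$ and a remainder. The particles are conditionally independent, so
$$\mathbb E\big[|Y_t-Y_{t-1}|\,\big|\,\text{past}\big]\le W_{t-1}\Big(\sqrt{\Phi_t(G_z^2)/N}+2\Phi_t|H_t(\cdot,z)-G_z|\Big).$$
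Cauchy–Schwarz and (7) now give
$$\mathbb E|Y_t-Y_{t-1}|\le\sqrt{\pi_t(z_{t-1})\,\pi_t(G_z^2)/N}+2\pi_t|H_t(\cdot,z)-G_z| .\tag{8}$$

*The second term of (8).* Choose a function $\vartheta$ with values in $[0,1]$ such that $\vartheta\pi_t=\pi_t\wedge f^\circ$, and put $G_z=\vartheta H_t^\circ(\cdot,z)$. The joint laws of $X_t$ and the final leaf in the two chains are $H_t\pi_t$ and $H_t^\circ f^\circ$. They differ by at most $2\Delta$ in $L^1$. The measure $f^\circ-\pi_t\wedge f^\circ$ has mass at most $\Delta$. Hence the second terms sum over $z$ to at most $6\Delta$.

*The first term of (8).* We have $\pi_t(G_z^2)\le\|H_t^\circ(\cdot,z)\|_{L^2(f^\circ)}^2$. Boxes and leaves of zero $f^\circ$-mass contribute nothing. Fix a level-$t$ box $B$ with $f^\circ(B)>0$, and let $g=f^\circ(\cdot\mid B)$. Since $B$ is convex, $g$ is a mixture of at most $M$ log-concave densities.

For $t<T$ and $z\subseteq B$, we have $H_t^\circ(\cdot,z)=K_g^\ell J\mathbf 1_z$ on $B$, where $J$ is the product of the later stage kernels. The kernel $J$ preserves $g$, so it is a contraction on $L^2(g)$. The functions $\mathbf 1_z/\sqrt{g(z)}$ are orthonormal. By Cauchy–Schwarz and Lemma 2(c),
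$$\Big(\sum_{z\subseteq B}\|H_t^\circ(\cdot,z)\|_{L^2(g)}\Big)^2\le\sum_{z\subseteq B}\frac{\|K_g^\ell J\mathbf 1_z\|_{L^2(g)}^2}{g(z)}\le\|K_g^\ell\|_{\rm HS}^2\le M+1 .$$
For $t=T$, the left side equals $1$.

Write $B^-$ for the parent of $B$. The first terms of (8) sum to at most
$$\sqrt{\frac{M+1}N}\sum_B\sqrt{\pi_t(B^-)f^\circ(B)}\le\sqrt{\frac{2(M+1)}N},$$
because each parent has two children. Summing over $t$ proves the lemma. ∎

### A.5 Proof of Theorem 1

Put
$$\chi(x)=\mathbb E\sum_z\big(|\hat q_x(z)-q_x(z)|+|q_x(z)-q_x^*(z)|\big),$$
where the expectation includes $U$. By Lemmas 4 and 5 and the choice of $N$,
$$\int\chi f\le2\eta+6T\,\mathbb E\Delta+2\,\mathbb E\Delta_1\le42\eta+12\,TS\big(\epsilon+\alpha(\hat f)\big).\tag{9}$$

Let $d(z)\in[0,1]$ be the value returned by Algorithm 1 when Line 1 selects $z$. Then $\hat q_y(1-d)=\min(\hat q_x,\hat q_y)$ at every leaf. Consequently
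$$\big|q_y(1-d)-\min(q_x^*,q_y^*)\big|\le|q_y-\hat q_y|+|\hat q_x-q_x^*|+|\hat q_y-q_y^*| .$$
Summing over the leaves and taking expectations gives
$$\big|\mathbb E\hat D(x,y)-\mathbb ED^*(x,y)\big|\le\chi(x)+2\chi(y).$$

For (i), integrate against $g\otimes g$ and use $g\le f/w$. Lemma 3 gives the bound $\eta+3w^{-1}\int\chi f$. For (ii), Lemma 3 and (2) give the bound $2S\beta+4\eta+3\int\chi f$. Both statements now follow from (9). ∎

## Appendix B: Proofs of Theorems 2 and 3 and Corollary 1

*Proof of Theorem 2.* Let $m_\lambda=\int(f-\rho\lambda)_+\le1$ and $\tilde f=(f-\rho\lambda)_+/m_\lambda$. If $g$ is $f(\cdot\mid C)$ or $f(\cdot\mid C')$, then $(f-\rho\lambda)_+\ge(1-\rho)\mu g=wg$. Hence $m_\lambda\ge w$ and $\tilde f\ge wg$.

Since $\tilde f\le f/w$, it satisfies Assumption 1 with parameter $rw$. By (3), it satisfies Assumption 2 with error $2\epsilon/w$. Truncation is an $L^1$ contraction, so Lemma 1 bounds the local error of $(\hat f-\rho\lambda)_+$ relative to $\tilde f$ by $2\epsilon/w$.

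Theorem 1 therefore applies to $\tilde f$, with $\Theta\le166\eta\le\zeta w^2$. Its first part gives (i). For (ii), use its second part with $\beta=0$, and note that the density of $(X,Y)$ is at most $w^{-2}\tilde f\otimes\tilde f$. ∎

*Proof of Theorem 3.* Here $\Theta\le166\eta$. Call a pair of observations good if both lie in $\bigcup_jC_j$, and $\hat D<1/2$ holds exactly when they share a cluster.

The density $f$ is the sum of $\sum_jw_jf_j\mathbf 1_{C_j}$ and a nonnegative remainder of mass at most $\beta$. By Theorem 1 and Markov's inequality, a given pair fails to be good with probability at most
$$2\beta+2\sum_jw_j^2\frac\Theta w+2(\Theta+2S\beta)\le\frac{670\eta}w\le\frac{\zeta^2}{10s^2}.$$

Each cluster has mass at least $w-\beta\ge w/2$, and $m\le1/w$. Some cluster therefore has no seed with probability at most $me^{-ws/2}\le\zeta/2$. Some pair of seeds is not good with probability at most $\zeta/10$. By Markov's inequality, the probability that more than $\zeta n$ other observations form a pair with a seed that is not good is at most $\zeta/10$.

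Outside these three events, the peaks are exactly the highest-ranked seeds of the $m$ clusters. Every observation whose pairs with the seeds are all good is assigned to the peak of its own cluster. ∎

*Proof of Corollary 1.* The loss of one training example is
$$E_\theta(y_0)+\log\sum_{i:\,y_i\in\mathcal X}e^{-E_\theta(y_i)} ,$$
which is $2L$-Lipschitz in $\theta$. Symmetrization and the chaining bound over the unit ball [27, Chapters 26–27] show that the empirical minimizer has expected excess loss $O(L\sqrt{k/n_0})$. If $E_\theta$ is linear in $\theta$, the loss is convex. Averaged projected stochastic gradient descent then has expected excess loss at most $2L/\sqrt{n_0}$ [27, Chapter 14].

In either case, Markov's inequality and Lemma 1 give $\alpha(\hat f)\le\eta/(2TS)$ with probability at least $1-\zeta$. Apply Theorem 3 conditionally on the training. ∎

## Appendix C: Proofs of Proposition 1 and Theorem 4

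*Proof of Proposition 1.* Let $u\in[0,1]^{p-1}$ consist of all coordinates of $x$ except the first. The density order depends only on $u$, and the slab is a fair coin independent of $u$. Let $b^0(x)$ be the nearest observation of higher density when distances are computed from $u$ alone.

Fix an observation and condition on its $u$. Let $t_1\le t_2$ be the two smallest squared $u$-distances to observations of higher density, with the value $\infty$ if absent. The first coordinate adds at most $9a^2$ to a squared distance. So $b\ne b^0$ requires $t_2<\infty$ and $t_2-t_1\le9a^2$.

Let $G(t)$ be the probability that a new observation has higher density and squared $u$-distance at most $t$. Contracting toward $u$ by a factor $\theta<1$ multiplies volumes by $\theta^{p-1}$ and the density by at least $e^{-(1-\theta)}\ge\theta$. Thus $G(\theta^2t)\ge\theta^pG(t)$. Given a finite $t_2$, the distribution function of $t_1$ is $G(\cdot)/G(t_2)$. For $t_2\ge p/100$, it follows that
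$$\mathbb P(t_2-t_1\le9a^2\mid t_2)\le1-(1-9a^2/t_2)^{p/2}\le450a^2=0.01125 .$$
The density of $u$ is below $2$. A ball of radius $\sqrt{p/100}$ in $\mathbb R^{p-1}$ has volume at most $\big(2\pi ep/(100(p-1))\big)^{(p-1)/2}\le2^{-(p-1)}$. Therefore $\mathbb P(t_2<p/100)\le4n2^{-p}\le2^{-12}$, and $\mathbb P(b\ne b^0)\le0.012$.

The tree defined by $b^0$ contains $\lfloor n/2\rfloor$ disjoint pairs, each consisting of two siblings or of a parent and child. To find them, repeatedly remove a deepest leaf together with a sibling, or together with its parent if it has no sibling. These pairs are independent of the slabs. In expectation, at least $(n-1)/4$ of them have one point in each slab.

A pair lies in one output cluster unless one of its points is a center or has $b\ne b^0$. Each remaining mixed pair contributes one minority point. The expected number of minority points is at least $(n-1)/4-0.012n-0.01n\ge n/5$. ∎

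*Proof of Theorem 4.* Let $\nu$ be the largest even integer with $3\nu\le M$.

*The geometry.* Assign to each of $2\nu$ vertices a point $c_v\in\{1/4,3/4\}^p$. We require that, for any two disjoint pairs of vertices, some coordinate equals $1/4$ on one pair and $3/4$ on the other. A random assignment fails with probability at most $(2\nu)^4(7/8)^p$. This is below $1$ when $c\le1/40$, so we may fix such an assignment.

For a pair $e=\{v,v'\}$, define the convex tube
$$\mathcal T_e=[c_v,c_{v'}]+[-1/8,1/8]^p\subseteq\mathcal X .$$
Its volume is $4^{-p}(1+4\|c_v-c_{v'}\|_1)\le4^{-p}(1+2p)$. Tubes of disjoint pairs are at distance at least $1/4$.

Split the vertices uniformly at random into two halves of size $\nu$. On each half, draw three independent uniform perfect matchings. Let $f$ be the average of the uniform densities on the $3\nu$ resulting tubes. Its two clusters are the unions of the tubes of each half. By the example following Assumption 1, we may take $r=1/(24p)$.

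*Connectivity.* By Friedman's theorem for unions of random perfect matchings [28], both graphs have second adjacency eigenvalue at most $2.9$, with probability tending to one as $\nu\to\infty$. Assume this, and fix one half and a smooth function $u$. Below, $C$ denotes an absolute constant that may change.

Let $a_e$ and $s_e^2$ be the mean and variance of $u$ on $\mathcal T_e$. Let $a_v$ be its mean on $c_v+[-1/8,1/8]^p$, and let $\bar a$ be the average of the $a_v$. The volume bound gives $(a_v-a_e)^2\le(1+2p)s_e^2$ for $v\in e$. The spectral gap gives
$$\operatorname*{avg}_v\,(a_v-\bar a)^2\le C\operatorname*{avg}_{e=\{v,v'\}}(a_v-a_{v'})^2\le Cp\operatorname*{avg}_es_e^2 .$$
The variance of $u$ on the cluster is at most $\operatorname{avg}_e[s_e^2+(a_e-\bar a)^2]\le Cp\operatorname{avg}_es_e^2$. Each tube is $p$-connected, so the cluster is $Cp^2$-connected.

*Simulating the algorithm.* A probe names a vertex and one of its three matchings, and returns its partner. A sample from $f$ can be generated with one probe at a uniform vertex and matching.

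An evaluation at $x$ needs at most six probes. If no potential tube contains $x$, then $f(x)=0$. Otherwise, fix a pair $e$ with $x\in\mathcal T_e$. Every tube containing $x$ shares a vertex with $e$, so it suffices to probe the two vertices of $e$.

We may therefore assume that the algorithm receives two independent uniform vertices, makes $q=O(c\sqrt M)+2$ probes, and must decide whether the vertices lie in the same half.

*Indistinguishability.* At most $2q+2$ vertices are ever seen. Condition on the transcript and on the halves of the vertices seen so far. A newly named vertex lies in each half with probability $1/2+O(q/\nu)$. A partner not yet revealed is a previously seen vertex with probability $O(q/\nu)$. Otherwise it is uniform among the unseen vertices, by symmetry.

Except with probability $O(q^2/\nu)$, the interaction can thus be coupled with the following ideal one. The two input vertices are distinct. Each newly named vertex, including the inputs, receives an independent fair side. Each newly revealed partner is a uniform unseen vertex and inherits the side of the probed vertex.

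In the ideal interaction, the sides of the inputs are independent of the transcript. The average success probability is therefore at most $1/2+O(q^2/\nu)$. For small enough $c$, it remains at most $0.6$ after conditioning on the spectral gaps. Some density in the family then has error probability at least $0.4$. ∎
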